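# Minimax-Optimal Randomized Exploration for Multinomial Logistic MDPs with One Gaussian Vector per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We study randomized exploration in episodic Markov decision processes (MDPs) whose transitions follow a *multinomial logistic* (MNL) model. Let $d$ be the dimension of the transition core, $H$ the horizon, $T$ the number of steps, and $\kappa$ the usual curvature constant. The best known frequentist regret of a randomized algorithm, due to Cho, Hwang, Lee and Oh, is $\tilde O(d^{3/2}H^{3/2}\sqrt T+\kappa^{-1}d^2H^2)$. Its leading term exceeds the lower bound by a factor $\sqrt{dH}$. We remove this factor and determine how many random vectors are needed to do so.

Our first algorithm draws $M\le d$ Gaussian vectors per step and allows adaptively chosen initial states. Its leading regret term is $\tilde O(d^{3/2}H\sqrt{T/M})$. We prove a matching lower bound for all algorithms that see unvisited features only through $O(M)$ inner products. Our second algorithm draws a *single* Gaussian vector per step. When the initial state is fixed or i.i.d., its regret is $\tilde O(dH\sqrt T+\kappa^{-1}d^3H^3)$, so its leading term is minimax optimal. Neither algorithm evaluates a confidence width while planning, and the time and storage they use per episode do not grow with the number of episodes.

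## 1 Introduction

In *reinforcement learning* (RL), an agent must learn the dynamics of its environment while collecting reward in it. When there are too many states to treat one by one, the dynamics have to be described by a function class. Hwang and Oh [15] proposed MNL-MDPs for this purpose. In this model the next state follows a softmax of known features, so every parameter defines a valid transition kernel. With $K$ episodes and $T=KH$, optimistic algorithms have leading regret $\tilde O(dH^{3/2}\sqrt T)$ [8, 18], which has since been refined by a variance factor [4]. Every algorithm suffers $\Omega(dH\sqrt T)$ on some instance, even with a fixed initial state [20].

An optimistic planner evaluates a matrix-weighted norm of every feature it considers. *Randomized exploration* aims to replace these norms by inner products with a few random vectors. Cho, Hwang, Lee and Oh [8] gave the first randomized algorithms for MNL-MDPs. Their main theorem bounds the regret of `ORRL-MNL` by
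$$\tilde O\big(d^{3/2}H^{3/2}\sqrt T+\kappa^{-1}d^2H^2\big),$$
and the bonus of that algorithm still contains a weighted norm. The exponent $3/2$ on $d$ is familiar from linear Thompson sampling [1]. Gopalan [11] recently reduced it to $1$ for linear bandits with a fixed action set. This suggests the following question.

*Can a randomized algorithm for MNL-MDPs attain the minimax rate using only a constant number of inner products per feature?*

The regret in [8] is defined for initial states that may change between episodes. This raises a second question.

*How many random vectors are needed when the initial states are chosen adaptively?*

We answer both. Our contributions are as follows.

- We propose `JRL-MNL`, which draws $M$ Gaussian vectors per step and allows adaptive initial states (Theorem 1). With $M=1$ it improves the leading term of [8] by $\sqrt H$. With $M=d$ its regret is $\tilde O(dH\sqrt T+\kappa^{-1}d^2H^2)$. This gains $\sqrt{dH}$ under the same assumptions and with the same additive term.
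- We show that this dependence on $M$ is optimal. With adaptive initial states, every algorithm limited to $M$ inner products per unvisited feature has regret $\tilde\Omega(d^{3/2}H\sqrt{T/M})$ (Theorem 2).
- Our main result is that this cost disappears for fixed or i.i.d. initial states. `SJRL-MNL` uses one Gaussian vector per step and three inner products per feature, and its leading regret term is $\tilde O(dH\sqrt T)$ (Theorem 3). We know of no earlier minimax frequentist guarantee of this kind for RL with function approximation.

Appendix A discusses related work and the origins of the techniques.

## 2 Problem Setting

An episodic MDP $\mathcal M(\mathcal S,\mathcal A,H,\{P_h\}_{h=1}^H,r)$ has a measurable state space, a finite action set with $|\mathcal A|\ge2$, and rewards $r(s,a)\in[0,1]$. We write $x=(s,a)$. In episode $k$ the agent starts at $s^k_1$ and follows a policy $\pi^k:\mathcal S\times[H]\to\mathcal A$. At step $h$ it visits $x^k_h$ and observes $s^k_{h+1}\sim P_h(\cdot\mid x^k_h)$.

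Let $V^\pi_1(s)$ be the expected return of $\pi$ from $s$. Let $\pi^*$ be a policy that is optimal from every state, with value $V_1^*$. The regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K(V^*_1-V^{\pi^k}_1)(s^k_1).$$

### 2.1 Multinomial Logistic Markov Decision Processes

Each pair $x$ has a known finite set $\mathcal S_x$ of reachable states, with known features $\varphi(x,s')\in\mathbb R^d$. For $\theta\in\mathbb R^d$ and $s'\in\mathcal S_x$, let
$$P_\theta(s'\mid x)=\frac{\exp(\varphi(x,s')^\top\theta)}{\sum_{\tilde s\in\mathcal S_x}\exp(\varphi(x,\tilde s)^\top\theta)}.$$

**Assumption 1 (MNL-MDP).** For each $h$ there is an unknown transition core $\theta^*_h$ with $P_h=P_{\theta^*_h}$.

We denote the mean and covariance of $\varphi(x,s')$ under $P_\theta(\cdot\mid x)$ by $\mu_\theta(x)$ and $\Sigma_\theta(x)$. Thus $\|z\|^2_{\Sigma_\theta(x)}$ is the variance of the scalar $\varphi(x,s')^\top z$. It can be computed from the inner products of the features with $\theta$ and $z$.

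### 2.2 Assumptions

**Assumption 2 (Boundedness).** All features satisfy $\|\varphi(x,s')\|_2\le1$, and $\|\theta^*_h\|_2\le L$ for all $h$.

**Assumption 3 (Known reward).** The agent knows $r$.

**Assumption 4 (Problem-dependent constant).** There is $\kappa\in(0,1]$ such that $P_\theta(s'\mid x)P_\theta(s''\mid x)\ge\kappa$ for all $x$, all distinct $s',s''\in\mathcal S_x$, and all $\|\theta\|_2\le L$.

**Discussion of assumptions.** These are the assumptions of [8], with the features rescaled so that $L=L_\varphi L_\theta$ in their notation. We distinguish two protocols for the initial states.

- They are *adaptive* if $s^k_1$ may depend on $\theta^*$ and on all earlier episodes, but not on the noise drawn for episode $k$.
- They are *i.i.d.* if each is drawn afresh from an unknown distribution $\nu$. This includes a fixed initial state.

Throughout, $\delta\in(0,1)$ and
$$R=1+4L,\qquad\iota=\log(50dHK/\delta),\qquad\lambda=4\iota,\qquad\eta=10R,$$
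$$\beta=20R\sqrt{d\iota},\qquad d_0=\min\{d,\,H\log_2|\mathcal A|\}.$$
The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides polynomials in $R$ and $\iota$.

## 3 Randomized Algorithm for MNL-MDPs with Adaptive Initial States

### 3.1 Algorithm: `JRL-MNL`

**Online transition core estimation.** We use a variant of the online Newton step [13]. Start from $\theta^1_h=0$ and $B_{1,h}=G_{1,h}=\lambda I$. Write $\Sigma^k_h=\Sigma_{\theta^k_h}$, and let $g_{k,h}=\mu_{\theta^k_h}(x^k_h)-\varphi(x^k_h,s^k_{h+1})$ be the gradient of the log loss. The update is
$$
\begin{aligned}
B_{k+1,h}&=B_{k,h}+\Sigma^k_h(x^k_h)+g_{k,h}g_{k,h}^\top,\\
\theta^{k+1}_h&=\arg\min_{\|\theta\|_2\le L}\ \tfrac12\|\theta-\theta^k_h\|^2_{B_{k+1,h}}+\eta\,g_{k,h}^\top\theta .
\end{aligned}\tag{1}
$$
The exploration noise has its own precision matrix,
$$G_{k+1,h}=G_{k,h}+w_{k,h}(x^k_h)\,\Sigma^k_h(x^k_h).\tag{2}$$
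In this section the weights are $w_{k,h}\equiv1$.

**Randomized value function.** Draw independent vectors $\xi^{(m)}_{k,h}\sim\mathcal N(0,G_{k,h}^{-1})$ for $m\in[M]$ and $h\in[H]$. They define a *jump probability*
$$b^k_h(x)=1-\exp\Big(-\frac\gamma M\sum_{m=1}^M\|\xi^{(m)}_{k,h}\|^2_{\Sigma^k_h(x)}\Big).\tag{3}$$
The planner acts as if the episode ended at $x$ with this probability and paid $\Lambda H$. Given a planning kernel $\tilde P^k_h$, set $V^k_{H+1}=0$ and
$$
\begin{aligned}
Q^k_h(x)&=(1-b^k_h(x))\Big(r(x)+\sum_{s'\in\mathcal S_x}\tilde P^k_h(s'\mid x)V^k_{h+1}(s')\Big)+b^k_h(x)\,\Lambda H,\\
V^k_h(s)&=\max_aQ^k_h(s,a).
\end{aligned}\tag{4}
$$
These values are bounded without clipping. This lets us prove optimism on average over the noise, with no lower bound on the probability of optimism.

> **Algorithm 1: `JRL-MNL`** (Jump-Randomized RL for MNL-MDPs)
>
> **Inputs:** $M,\gamma,\Lambda$. For $k=1,\dots,K$:
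> 1. Observe $s^k_1$ and draw the vectors $\xi^{(m)}_{k,h}$.
> 2. Run the greedy policy $\pi^k$ of (4), with $\tilde P^k_h=P_{\theta^k_h}$.
> 3. Apply (1) and (2) for every $h$.

**Remark 1.** The algorithm stores $O(Hd^2)$ numbers between episodes. Planning takes $M+1$ inner products per feature. For $M=d$, this is the same order of work as the weighted norm in `ORRL-MNL`.

### 3.2 Regret Bound of `JRL-MNL`

**Theorem 1 (Regret bound of `JRL-MNL`).** *Let Assumptions 1–4 hold, with adaptive initial states. For $M\ge1$, set*
$$\chi=1+d_0/M,\qquad\Lambda=35,\qquad\Gamma=\kappa^{-1}+\sqrt{K/(\chi d^2H)},\qquad\gamma=\Gamma\beta^2.$$
*Then, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\lesssim R^2\iota^3\big(dH\sqrt{\chi T}+\kappa^{-1}\chi d^2H^2\big).$$

**Discussion of Theorem 1.** For $M=d$ we have $\chi\le2$, and the leading term matches the lower bound of [20]. The gain of $\sqrt H$ over [8] holds for every $M$. It comes from comparing the laws of whole trajectories, whose squared Hellinger distance grows only additively over the steps.

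**Proof sketch of Theorem 1.** On every trajectory, the expected jump probability dominates the truncated model error (Lemma 3). It therefore pays for the error made in evaluating $\pi^*$ (Lemma 2). What remains is the model error and the jump probability on the trajectories actually played. Lemmas 1 and 4 bound their sums. Appendix C gives the details.

### 3.3 Lower Bound

**Definition 1 ($M$-probe algorithm).** Before each episode, the algorithm chooses at most $M$ vectors for each step $h$. It is then shown the tree of action and successor sequences available from the initial state, without state names. The tree is labelled with the rewards and with the inner products between step-$h$ features and step-$h$ vectors. After acting, the algorithm is also shown the full features of the pairs it visited. Its memory and computation are unrestricted.

Algorithm 1 is an $(M+1)$-probe algorithm. Planning in a model sampled from a Gaussian fitted to the observed transitions needs one probe.

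**Theorem 2 (Lower bound for adaptive initial states).** *There is an absolute constant $c>0$ such that the following holds whenever $H\ge2$, $K\ge d^3H$, $M\ge1$ and $M+\log K\le cd$. For every $M$-probe algorithm, there are an MNL-MDP with $L=1$ and $\kappa=1/6$, and an adaptive rule for the initial states, such that*
$$\mathbb E\,\mathrm{Regret}(K)\ge c\,d^{3/2}H\sqrt{\frac{T}{M+\log K}}.$$

**Discussion of Theorem 2.** In this range, the leading term of Theorem 1 is optimal in $d$, $H$, $T$ and $M$, up to logarithms. The proof in Appendix D hides one good action among many actions with short features. The good feature points along the learner's current estimation error, and $M$ probes cannot single it out. The construction has to change the initial state as the learner improves.

## 4 Statistically Optimal Algorithm with a Single Draw

With $M=1$, Algorithm 1 pays for the dimension twice. The noise scale $\gamma$ contains a factor $\beta^2\approx d$, because the estimation error may point in any direction. The planner can then find features aligned with the noise, which costs another factor $d$. We remove the first factor by building an estimator whose error behaves like the noise itself.

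### 4.1 Algorithm: `SJRL-MNL`

**Held-out transition core estimation.** The algorithm works in stages, and each stage consists of rounds. In a round, one policy is run for two episodes. The first episode feeds (1) and (2), now with the weights
$$w_{k,h}(x)=\min\Big\{1,\frac{\alpha}{\omega_{k,h}(x)}\Big\},\qquad\omega_{k,h}(x)=\max_{s',s''\in\mathcal S_x}\|\varphi(x,s')-\varphi(x,s'')\|_{G_{k,h}^{-1}}.\tag{5}$$
The second episode, with transitions $(\hat x^k_h,\hat s^k_{h+1})$, affects no decision within the stage. It only adds to the two running sums in
$$
\begin{aligned}
\hat G_h&=\lambda I+\sum_kw_{k,h}(\hat x^k_h)\Sigma^k_h(\hat x^k_h),\\
\hat\theta^+_h&=\hat G_h^{-1}\sum_kw_{k,h}(\hat x^k_h)\Big(\Sigma^k_h(\hat x^k_h)\theta^k_h+\varphi(\hat x^k_h,\hat s^k_{h+1})-\mu_{\theta^k_h}(\hat x^k_h)\Big).
\end{aligned}\tag{6}
$$
Thus $\hat\theta_h^+$ solves a weighted, regularized likelihood equation, linearized at the online iterates.

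**Hybrid planning kernel.** Let $\hat\theta_h$ be the held-out estimate from the previous stage. We use it wherever it nearly agrees with the online estimate:
$$\tilde P^k_h(\cdot\mid x)=\begin{cases}P_{\hat\theta_h}(\cdot\mid x)&\text{if }\|\hat\theta_h-\theta^k_h\|^2_{\Sigma^k_h(x)}\le1/\Gamma,\\ P_{\theta^k_h}(\cdot\mid x)&\text{otherwise.}\end{cases}\tag{7}$$
The held-out estimate supplies accurate values. The online estimate lets the planner steer toward states that the held-out model gets wrong.

> **Algorithm 2: `SJRL-MNL`** (Staged `JRL-MNL`)
>
> **Inputs:** $\alpha,\gamma,\Gamma,\Lambda$. Set $\hat\theta_h=0$. For stages $j=0,1,\dots$, until $K$ episodes have been played:
> 1. Reset $\theta^1_h=0$ and $B_{1,h}=G_{1,h}=\lambda I$.
> 2. For rounds $k=1,\dots,2^j$:
>    - Draw one vector $\xi_{k,h}\sim\mathcal N(0,G_{k,h}^{-1})$ for each $h$.
>    - Let $\pi^k$ be greedy for (4), with $M=1$ and the kernel (7). Run it for two episodes.
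>    - Use the first episode in (1) and (2), and the second in (6).
> 3. Set $\hat\theta_h\leftarrow\hat\theta^+_h$.

**Remark 2.** This is a 3-probe algorithm, with probes $\theta^k_h$, $\hat\theta_h$ and $\xi_{k,h}$. Planning costs $O(d)$ operations per feature, as it would if $\theta^*$ were known. The weights (5) are needed only at visited pairs, and the storage between episodes is $O(Hd^2)$.

### 4.2 Regret Bound of `SJRL-MNL`

**Theorem 3 (Regret bound of `SJRL-MNL`).** *Let Assumptions 1–4 hold, with i.i.d. initial states. For a sufficiently large absolute constant $C_\Lambda$, set*
$$\alpha=\frac1{d\sqrt H},\qquad\Lambda=C_\Lambda R^4\iota^4,\qquad\Gamma=\frac{\Lambda H}\kappa,\qquad\gamma=\Gamma\beta^2+\sqrt{\frac K{dd_0H}}.$$
*Then, with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)=\tilde O\big(H\sqrt{dd_0T}+\kappa^{-1}d^3H^3\big).$$
*In particular, the regret is $\tilde O(dH\sqrt T+\kappa^{-1}d^3H^3)$.*

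**Discussion of Theorem 3.** The leading term improves that of [8] by at least $\sqrt{dH}$, while the planning cost per feature falls from $O(d^2)$ to $O(d)$. It matches the lower bound of [20], whose instances have exponentially many actions. When $H\log|\mathcal A|\ll d$, it is also sublinear in $d$, unlike the bounds of [4, 8, 18]. By Theorem 2, no 3-probe algorithm has this guarantee for adaptive initial states.

The closest argument is Gopalan's [11]. He freezes the estimate during doubling stages and compares the next estimation error with the sampling noise. We follow that plan, and three new difficulties arise in an MDP.

1. The agent needs a model in order to reach informative states. We must therefore keep learning within a stage, which leads to the paired episodes and to (7).
2. The estimator is biased, and the noise at step $h$ determines the design at step $h+1$.
3. The functional to be controlled is truncated and hence not convex, so convex-order comparison does not apply.

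**Proof sketch of Theorem 3.** The planner maximizes value plus jump payoff over all policies. If the policy it selects rarely jumps, the noise must be small along *every* near-optimal policy (Lemma 5). We express this as a bound on a subadditive function of the noise.

Up to a small remainder, the held-out error is a sum of independent vectors. After symmetrization, that sum splits into four Gaussian vectors. Subadditivity then transfers the bound from the noise to the error (Lemmas 6 and 7). So the new estimate is accurate along every near-optimal policy, and induction over the stages completes the proof in Appendix E.

## 5 Conclusions

Randomized exploration attains the minimax leading term $\tilde\Theta(dH\sqrt T)$ in MNL-MDPs, with online updates. One Gaussian vector per step suffices when the initial states are fixed or i.i.d. When they are adaptive, $\tilde\Theta(d)$ probes are necessary and sufficient, and Theorems 1 and 2 give the cost of using fewer.

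## Appendix A Related Work

| Algorithm | Exploration | Weighted norms in planning | Regret ($\tilde O$) |
|---|---|---|---|
| Optimistic algorithms of [8, 18] | optimistic | yes | $dH^{3/2}\sqrt T+\kappa^{-1}d^2H^2$ |
| `LIVAROT` [4] | optimistic | yes | $\bar\sigma dH^{3/2}\sqrt T$ + lower order |
| `RRL-MNL` [8] | randomized | yes | $\kappa^{-1}d^{3/2}H^{3/2}\sqrt T$ |
| `ORRL-MNL` [8] | randomized | yes | $d^{3/2}H^{3/2}\sqrt T+\kappa^{-1}d^2H^2$ |
| `JRL-MNL` (**this work**) | $M\le d$ draws | no | $d^{3/2}H\sqrt{T/M}+\kappa^{-1}d^3H^2/M$ |
| `SJRL-MNL` (**this work**, i.i.d. starts) | one draw | no | $dH\sqrt T+\kappa^{-1}d^3H^3$ |

**RL with MNL function approximation.** Cho et al. [8] and Li et al. [18] moved $\kappa$ out of the leading term while keeping the updates online. Park et al. [20] proved the lower bound. Boudart et al. [4] obtained a bound that scales with a normalized standard deviation $\bar\sigma\le1/2$ along the learner's trajectories, together with a matching lower bound. Their algorithm uses forced exploration and a non-concave maximization over confidence sets.

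**Randomized exploration.** Near-minimax frequentist regret is known for tabular MDPs [25], and near-minimax Bayesian regret is known for linear mixture MDPs [10]. In linear bandits, Thompson sampling can fail without variance inflation [12]. Multiplying a confidence width by a random scalar avoids the extra $\sqrt d$, but still requires the width [24]. Ash et al. [2] approximate elliptical bonuses by ensembles of random vectors, and (3) is a bonus of that type.

**Techniques.** Besides the staged comparison of [11], we use the following earlier ideas.

- Fictitious transitions to a rewarding state go back to R-max [5]. A smooth version appears in [19].
- Hellinger comparison of trajectory laws is central to [9].
- Separating data to restore independence goes back to [3], and weights of the form (5) come from [14].
- Hiding a long vector from linear queries inside a ball underlies oracle lower bounds for the diameter of a convex body [6].
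- The decomposition in Lemma 6(c) is an elementary special case of the sum-of-Gaussians results in [21, 16].

## Appendix B Notations & Definitions

**Runs.** A *run* is either the whole execution of Algorithm 1, with one episode per round, or one stage of Algorithm 2. It has $n\le K$ rounds, and $\tau^k=(x^k_1,\dots,x^k_H)$ is the first trajectory of round $k$. Since $\lambda\ge4$, we have $\omega_{k,h}\le1$. Hence the weights of Algorithm 1 are those of (5) with $\alpha=1$. Lemmas 1–4 apply to both kinds of run.

**Distances.** Let $\psi(t)=\min\{t,1\}$, so that $1-e^{-t}\le\psi(t)\le2(1-e^{-t})$ for $t\ge0$. For probability measures $p$ and $q$, put
$$J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p),\qquad D^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2\le\mathrm{KL}(p\|q).$$
Since $dp\le2\,dq+2(\sqrt{dp}-\sqrt{dq})^2$,
$$\mathbb E_pf\le2\,\mathbb E_qf+2D^2(p,q)\qquad\text{for }0\le f\le1.\tag{8}$$

**Errors.** Let $u^k_h=\theta^k_h-\theta^*_h$ and $m_{k,h}(x)=J(P_{\theta^k_h}(\cdot\mid x),P_h(\cdot\mid x))$. The event
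$$\mathcal E_k=\{\|u^k_h\|_{G_{k,h}}\le\beta\text{ for all }h\}$$
is determined before round $k$.

**Functions of a trajectory.** For $z=(z_h)_h\in\mathbb R^{dH}$ and a trajectory $\tau=(x_1,\dots,x_H)$, define
$$S^k(z)=\sum_h\|z_h\|^2_{\Sigma^k_h(x_h)},\qquad S^*(z)=\sum_h\|z_h\|^2_{\Sigma_{\theta_h^*}(x_h)},$$
$$\mathsf b^k=1-\prod_h(1-b^k_h(x_h)),\qquad\mathcal J^k=\sum_hJ\big(P_h(\cdot\mid x_h),\tilde P^k_h(\cdot\mid x_h)\big).$$

**Expectations.** In round $k$, the symbols $\mathbb E^\pi$ and $\tilde{\mathbb E}^\pi$ integrate over the trajectory of $\pi$ under $P$ and under $\tilde P^k$. Trajectories start from $s^k_1$ for Algorithm 1 and from $\nu$ for Algorithm 2. The expected returns are $V^\pi$ and $\tilde V^\pi$, and $\Delta(\pi)=(V^{\pi^*}-V^\pi)/H$. The Hellinger and total variation distances between the two laws are $D_\pi$ and $\mathrm{TV}_\pi$. Thus $|V^\pi-\tilde V^\pi|\le H\,\mathrm{TV}_\pi$.

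The symbol $\mathbb E_\xi$ integrates over the noise of round $k$, with the past fixed. The policy $\pi^k$ and the function $\mathsf b^k$ depend on this noise, but $\tilde P^k$ does not.

**Proposition 1 (Properties of the MNL model).** *Fix $x$ and omit it from the notation. Let $\mathrm{osc}(z)=\max_{s',s''}(\varphi(x,s')-\varphi(x,s''))^\top z$. For $\theta,\theta',z\in\mathbb R^d$, put $u=\theta'-\theta$, $o=\mathrm{osc}(u)$ and $J=J(P_\theta,P_{\theta'})$. Then:*

*(a) $e^{-o}\Sigma_\theta\preceq\Sigma_{\theta'}\preceq e^o\Sigma_\theta$.*

*(b) $J=(\mu_{\theta'}-\mu_\theta)^\top u$, and $\|u\|^2_{\Sigma_\theta}/(1+o)\le J\le\min\{o,\,e^o\|u\|^2_{\Sigma_\theta}\}$.*

*(c) $|z^\top(\mu_{\theta'}-\mu_\theta-\Sigma_\theta u)|\le\mathrm{osc}(z)J$, and $\|z\|^2_{\Sigma_{\theta'}}\le2\|z\|^2_{\Sigma_\theta}+2\,\mathrm{osc}(z)^2J$.*

*(d) If $\|\theta\|_2\le L$, then $\kappa\,\mathrm{osc}(z)^2\le\|z\|^2_{\Sigma_\theta}$.*

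*Proof.* (a) The ratio $P_{\theta'}/P_\theta$ lies in $[e^{-o},e^o]$, and $\mathrm{Var}(f)=\min_a\mathbb E(f-a)^2$.

(b) The identity follows by expanding the logarithms, and it gives $J\le o$. It also gives $J=\int_0^1\|u\|^2_{\Sigma_{\theta+tu}}dt$. Now use (a) and $\int_0^1e^{-to}dt\ge1/(1+o)$.

(c) The second derivative of $t\mapsto z^\top\mu_{\theta+tu}$ is $\mathbb E[(\bar\varphi^\top z)(\bar\varphi^\top u)^2]$, where $\bar\varphi$ is the centered feature under $P_{\theta+tu}$. Its absolute value is at most $\mathrm{osc}(z)\|u\|^2_{\Sigma_{\theta+tu}}$. Taylor's formula gives the first claim. For the second, apply (8) to the function $((\varphi-\mu_\theta)^\top z)^2$, rescaled by its upper bound $\mathrm{osc}(z)^2$.

(d) We have $\mathrm{Var}(f)=\sum P_\theta(s')P_\theta(s'')(f(s')-f(s''))^2$, where the sum is over unordered pairs. Keep one term and use Assumption 4. ∎

## Appendix C Detailed Regret Analysis for `JRL-MNL` (Theorem 1)

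### C.1 Concentration of the Online Estimate

**Lemma 1.** *In any run, with probability at least $1-He^{-\iota}$, for all $h$ and all $k\le n+1$,*
$$\|u^k_h\|^2_{B_{k,h}}+R\sum_{i<k}m_{i,h}(x^i_h)\le\beta^2.$$
*Since $G_{k,h}\preceq B_{k,h}$, every $\mathcal E_k$ then holds.*

*Proof.* Fix $h$ and omit it. Put $y_k=g_k^\top u^k$ and $m_k=m_k(x^k)$. We have $|y_k|\le\mathrm{osc}(u^k)\le R-1$. Conditionally on everything up to $x^k$, Proposition 1(b) gives
$$\mathbb Ey_k=m_k,\qquad\mathbb Ey_k^2=\|u^k\|^2_{\Sigma_{\theta^*}(x^k)}+m_k^2\le2Rm_k,\qquad\|u^k\|^2_{\Sigma^k(x^k)}\le Rm_k.$$

The point $\theta^{k+1}$ is the $B_{k+1}$-projection of $\theta^k-\eta B_{k+1}^{-1}g_k$ onto a convex set containing $\theta^*$. With $z_k=y_k/\eta-y_k^2/(2\eta^2)$, it follows that
$$\|u^{k+1}\|^2_{B_{k+1}}\le\|u^k\|^2_{B_k}+Rm_k-2\eta^2z_k+\eta^2\|g_k\|^2_{B_{k+1}^{-1}}.$$

We have $|z_k|\le1$ and $z_k^2\le2y_k^2/\eta^2$. The bound $e^{-z}\le1-z+z^2$ therefore yields
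$$\mathbb Ee^{-z_k}\le1-\frac{m_k}\eta+\frac{5Rm_k}{\eta^2}=1-\frac{m_k}{2\eta}.$$
By Ville's maximal inequality, with probability at least $1-e^{-\iota}$, we have $\sum_{i\le k}z_i\ge\sum_{i\le k}m_i/(2\eta)-\iota$ for all $k$. Moreover,
$$\sum_k\|g_k\|^2_{B_{k+1}^{-1}}\le\sum_k\mathrm{tr}\big(B_{k+1}^{-1}(B_{k+1}-B_k)\big)\le\log\frac{\det B_{n+1}}{\det B_1}\le d\iota.$$
Summing the recursion gives
$$\|u^{k+1}\|^2_{B_{k+1}}+9R\sum_{i\le k}m_i\le\lambda L^2+2\eta^2\iota+\eta^2d\iota\le\beta^2.$$
A union bound over $h$ finishes the proof. ∎

### C.2 Bound on Prediction Error

**Lemma 2.** *For every policy $\pi$, every $t\ge1$, and either choice of $\mathbb E'\in\{\mathbb E^\pi,\tilde{\mathbb E}^\pi\}$,*
$$D_\pi^2\le18\,\mathbb E'\psi(\mathcal J^k),\qquad\mathrm{TV}_\pi\le1/t+5\,\mathbb E'\psi(t\mathcal J^k).$$

*Proof.* Let $p$ be the law that defines $\mathbb E'$, and let $q$ be the other law. Put $y=\mathbb E'\psi(t\mathcal J^k)$ and $F=\{t\mathcal J^k>1\}$. Define a third law $q'$ as follows. At step $h$ it uses the kernel of $q$ if the first $h$ terms of $\mathcal J^k$ sum to at most $1/t$, and the kernel of $p$ otherwise.

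The chain rule gives $\mathrm{KL}(p\|q')\le y/t$. By (8), $q'(F)\le2p(F)+2y/t\le4y$. The laws $q$ and $q'$ agree outside $F$, so $\mathrm{TV}(q,q')\le4y$ and $D^2(q,q')\le8y$.

For $t=1$, the triangle inequality gives $D^2_\pi\le2y+16y$. For general $t$, Pinsker's inequality gives $\mathrm{TV}_\pi\le\sqrt{y/t}+4y\le1/t+5y$. ∎

### C.3 Optimism in Expectation

**Lemma 3.** *For every value of the noise and every policy $\pi$,*
$$\tilde V^\pi/H+(\Lambda-1)\,\tilde{\mathbb E}^\pi\mathsf b^k\le\tilde V^{\pi^k}/H+\Lambda\,\tilde{\mathbb E}^{\pi^k}\mathsf b^k.\tag{9}$$
*On $\mathcal E_k$, every fixed trajectory satisfies*
$$\psi(\Gamma S^k(u^k))\le\tfrac52\,\mathbb E_\xi\mathsf b^k.\tag{10}$$

*Proof.* By backward induction in (4), the policy $\pi^k$ maximizes $\tilde{\mathbb E}^\pi F$ from every initial state, where
$$F=\sum_hr(x_h)\prod_{i\le h}(1-b^k_i(x_i))+\Lambda H\mathsf b^k.$$
Each product lies in $[1-\mathsf b^k,1]$. Hence $(\Lambda-1)H\mathsf b^k\le F-\sum_hr(x_h)\le\Lambda H\mathsf b^k$, which proves (9).

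Next, $\mathsf b^k=1-e^{-q}$ for a nonnegative Gaussian quadratic form $q$ with mean $\gamma\sum_h\mathrm{tr}(G_{k,h}^{-1}\Sigma^k_h(x_h))$. On $\mathcal E_k$, this mean is at least $\gamma\beta^{-2}S^k(u^k)\ge\Gamma S^k(u^k)$. Lemma 10(a) gives (10). ∎

### C.4 Bound on the Total Jump Probability

**Lemma 4.** *In any run, with probability at least $1-nHe^{-\iota}$,*
$$\sum_k\mathsf b^k(\tau^k)\lesssim(\gamma\chi\iota+\kappa^{-1}\alpha^{-2})\,dH\iota,\qquad\text{where }\chi=1+d_0/M.$$

*Proof.* Fix $(k,h)$. Put $t(x)=\mathrm{tr}(G_{k,h}^{-1}\Sigma^k_h(x))$ and $q(x)=\frac1M\sum_m\|\xi^{(m)}_{k,h}\|^2_{\Sigma^k_h(x)}$. We first show that $q(x^k_h)\lesssim\chi\iota\,t(x^k_h)$ with probability at least $1-e^{-\iota}$.

*Case $d_0=d$.* Let $W$ be the empirical second moment matrix of the $M$ standard Gaussian vectors $G_{k,h}^{1/2}\xi^{(m)}_{k,h}$. Then $q(x)\le\|W\|\,t(x)$ for all $x$. Also $\|W\|\le2\max_zz^\top Wz$, where $z$ ranges over a $\frac14$-net of the sphere with at most $9^d$ points. Lemma 10(b) and a union bound give $\|W\|\lesssim1+(d+\iota)/M$.

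*Case $d_0=H\log_2|\mathcal A|$.* By Lemma 10(b), the bound fails at any fixed $x$ with probability at most $|\mathcal A|^{-H}e^{-\iota}$. Under any policy, the law of $x_h$ has density at most $|\mathcal A|^H$ with respect to its law under uniformly random actions. The latter law does not depend on the noise, so Fubini's theorem proves the claim.

Now evaluate $w=w_{k,h}$, $\omega=\omega_{k,h}$ and $t$ at $x^k_h$. If $w=1$, then $b^k_h\le\gamma q\lesssim\gamma\chi\iota\,wt$. If $w<1$, then $\omega>\alpha$, and Proposition 1(d) gives $t\ge\kappa\omega^2$. Hence $wt\ge\kappa\alpha^2$, and $b^k_h\le\kappa^{-1}\alpha^{-2}wt$.

Since $wt\le1$, we have $wt\le2\log(1+wt)\le2\log(\det G_{k+1,h}/\det G_{k,h})$. The sum of these terms over $k$ is at most $2d\iota$. Finally, use $\mathsf b^k\le\sum_hb^k_h$. ∎

### C.5 Regret Bound of `JRL-MNL`

*Proof of Theorem 1.* Fix a round in which $\mathcal E_k$ holds. If $\Gamma S^k(u^k)\le1$ on a trajectory, then $\mathrm{osc}(u^k_h)\le1$ along it, by Proposition 1(d) and $\Gamma\ge1/\kappa$. Proposition 1(b) then gives $\mathcal J^k\le eS^k(u^k)$. So on every trajectory, by (10),
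$$\psi(\Gamma\mathcal J^k)\le e\,\psi(\Gamma S^k(u^k))\le\tfrac{5e}2\,\mathbb E_\xi\mathsf b^k.$$

Apply Lemma 2 to $\pi^*$ under $\tilde P^k$. Since $25e/2\le34=\Lambda-1$, inequality (9) gives
$$\frac{V^{\pi^*}}H\le\frac1\Gamma+\frac{\tilde V^{\pi^*}}H+34\,\mathbb E_\xi\tilde{\mathbb E}^{\pi^*}\mathsf b^k\le\frac1\Gamma+\mathbb E_\xi\Big[\frac{\tilde V^{\pi^k}}H+35\,\tilde{\mathbb E}^{\pi^k}\mathsf b^k\Big].$$
Replacing $\tilde P^k$ by $P$ inside the bracket costs at most $36\,\mathrm{TV}_{\pi^k}$. Lemma 2, now applied under $P$, yields
$$\mathbb E_\xi\Delta(\pi^k)\lesssim1/\Gamma+\mathbb E_\xi\mathbb E^{\pi^k}\big[\mathsf b^k+\psi(\Gamma\mathcal J^k)\big].$$

Apply the scalar case of Lemma 8 to $\Delta(\pi^k)$ and to the realized value of the last bracket. Together with Lemmas 1 and 4, this gives
$$\frac{\mathrm{Regret}(K)}H\lesssim\frac K\Gamma+\iota+\sum_k\mathsf b^k(\tau^k)+\Gamma\sum_{k,h}m_{k,h}(x^k_h)\lesssim\frac K\Gamma+R^2\iota^3\,\Gamma\chi d^2H.$$
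The failure probability is at most $(H+KH+4)e^{-\iota}\le\delta$. Substituting the value of $\Gamma$ proves the theorem. ∎

## Appendix D Proof of the Lower Bound (Theorem 2)

**The MDP.** Let $\mathbb B$ be the unit ball of $\mathbb R^d$. Take $N=2^dK^4$ actions, and put $H'=\lfloor H/2\rfloor$. There are two absorbing states, *good* and *bad*. The other states are pairs $(j,\mathbf y)$ with $0\le j<H'$ and $\mathbf y=(y_1,\dots,y_N)\in\mathbb B^N$.

For $j\ge1$, the state $(j,\mathbf y)$ moves deterministically to $(j-1,\mathbf y)$. From $(0,\mathbf y)$, action $a$ leads to the good state, with feature $y_a$, or to the bad state. All other features are zero. The reward is $1$ in the good state and $0$ elsewhere.

The derivative of the logistic function is at least $1/6$ on $[-1,1]$, so Assumption 4 holds with $L=1$ and $\kappa=1/6$. An episode started at $(h-1,\mathbf y)$ has one relevant decision, at step $h$. Choosing $a$ there incurs regret at least
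$$\frac H{12}\max_b(y_b-y_a)^\top\theta^*_h.$$

**The adversary.** For each $h\le H'$, devote a block of $n=\lfloor K/H'\rfloor\ge d^3$ consecutive episodes to step $h$. Set
$$\epsilon=2\sqrt{\frac{M+\log K}d},\qquad\varsigma=\frac1\epsilon\sqrt{\frac dn},\qquad\ell=2\varsigma\sqrt d=\frac{d^{3/2}}{\sqrt{n(M+\log K)}}\le1.$$
Draw the cores independently from $\mathcal N(0,\varsigma^2I)$ conditioned on $\ell\mathbb B$. By Markov's inequality, this ball has Gaussian mass at least $3/4$.

Fix a block and write $\theta$ for its core. Condition on the earlier blocks and on the algorithm's internal randomness, both of which are independent of $\theta$. Let $p_t$ be the prior reweighted by the likelihood of the transitions observed before episode $t$ of the block. Let $\bar\theta_t$ be its mean, and put
$$v_t=(\theta-\bar\theta_t)/(4\ell),\qquad\text{so that }\|v_t\|_2\le1/2.$$
We compare two experiments.

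- Under $\mathbb Q$, the entries of $\mathbf y$ are drawn independently and uniformly from $\epsilon\mathbb B$ in each episode.
- Under $\mathbb P$, one uniformly chosen entry is then replaced by $v_t+y'$, where $y'$ is uniform on $\frac\epsilon2\mathbb B$.

The adversary uses $\mathbb P$. This rule depends only on $\theta$ and on past trajectories. Let $Y_t$ be the feature of the action chosen in episode $t$.

**Step 1: the probes miss $v_t$.** Under $\mathbb Q$, the measure $p_t$ is the posterior of $\theta$. The logistic likelihood is log-concave, so Lemma 11(b) applies to $p_t$. Let $\Pi_t$ be the orthogonal projection onto the span of the step-$h$ probes, which is determined by the history. With $\mathbb Q$-probability at least $1-K^{-2}$,
$$\|\Pi_tv_t\|_2\le\frac{\varsigma(\sqrt M+2\sqrt{\log K})}{8\varsigma\sqrt d}\le\frac\epsilon2.$$

**Step 2: the two experiments are close.** Fix $\theta$ and a history with $\|\Pi_tv_t\|_2\le\epsilon/2$. Replace the planted vector by $\Pi_tv_t+y'$. This changes no inner product shown to the algorithm. The new vector has a density $f\le2^d$ with respect to the uniform law on $\epsilon\mathbb B$.

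The algorithm therefore chooses the planted index with probability
$$\frac1N\sum_a\mathbb E_{\mathbb Q}\big[f(y_a)\mathbf 1\{a\text{ is chosen}\}\big]\le\frac{2^d}N.$$
If it chooses any other index, the replacement changes none of its observations. The modified list has density $\frac1N\sum_af(y_a)$ with respect to the i.i.d. list, and this density has variance at most $2^d/N$. So the laws of the episode's observations under $\mathbb P$ and $\mathbb Q$ are within total variation distance $2^d/N+\sqrt{2^d/N}\le2K^{-2}$.

Couple the experiments episode by episode, with the same $\theta$, and use Step 1. The two joint laws of $\theta$ and the block's observations are then within total variation distance $3nK^{-2}\le3/K$.

**Step 3: the estimation error stays large.** Under $\mathbb Q$, the list is independent of $\theta$ given the history. The KL divergence between Bernoulli laws with logits $z$ and $z'$ is at most $(z-z')^2/8$. By Lemma 11(b), the information about $\theta$ gained in episode $t$ is therefore at most
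$$\tfrac18\,\mathbb E_{\mathbb Q}\big(Y_t^\top(\theta-\bar\theta_t)\big)^2\le\frac{\epsilon^2\varsigma^2}8=\frac d{8n}.$$
The prior density is at most $\frac43(2\pi\varsigma^2)^{-d/2}$, and Gaussians maximize entropy for a given second moment. Bounding the conditional differential entropy of $\theta$ from both sides gives
$$\frac d2\log(2\pi\varsigma^2)-\log\frac43-\frac d8\le\frac d2\log\Big(\frac{2\pi e}d\,\mathbb E_{\mathbb Q}\|\theta-\bar\theta_t\|_2^2\Big).$$
Hence $\mathbb E_{\mathbb Q}\|\theta-\bar\theta_t\|_2^2\ge d\varsigma^2/8=\ell^2/32$. Since $\bar\theta_t$ is the posterior mean, $\mathbb E_{\mathbb Q}\,v_t^\top\theta\ge\ell/128$.

**Conclusion.** Under $\mathbb Q$ we have $Y_t^\top\theta\le\epsilon\ell$. In both experiments, $|(v_t-Y_t)^\top\theta|\le3\ell/2$. Since $y'$ is centered, Steps 2 and 3 give
$$\mathbb E_{\mathbb P}\max_b(y_b-Y_t)^\top\theta\ge\mathbb E_{\mathbb P}(v_t-Y_t)^\top\theta\ge\ell\Big(\frac1{128}-\epsilon-\frac9K\Big)\ge\frac\ell{256}.$$
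The last step holds for small $c$, because $\epsilon\le2\sqrt c$ and $K\ge d\ge1/c$.

Summing over episodes and blocks, the regret averaged over the prior is at least
$$H'n\cdot\frac H{12}\cdot\frac\ell{256}\gtrsim d^{3/2}H\sqrt{\frac T{M+\log K}}.$$
Some fixed choice of the cores attains at least this average. ∎

## Appendix E Detailed Regret Analysis for `SJRL-MNL` (Theorem 3)

We measure a vector $z\in\mathbb R^{dH}$ along a policy $\pi$ by
$$U_\pi(z)=\mathbb E^\pi\psi(\gamma S^*(z)).$$
The parameters satisfy $\gamma\ge\Gamma\ge\max\{\Lambda H,1/\kappa\}$.

### E.1 Regret and Coverage in One Round

Fix a round $k$. Write $u=u^k$, $v=\hat\theta-\theta^*$ and $\xi=(\xi_{k,h})_h$. Put
$$\mathsf z^k=\psi(\Gamma S^*(u)),\qquad O_k=\mathbb E^{\pi^k}[\mathsf b^k+\mathsf z^k].$$

**Lemma 5.** *There are absolute constants $c_0\in(0,\frac14]$ and $C_0$ with the following property. Suppose that $\Lambda\ge C_0$, that $\mathcal E_k$ holds, and that for some $\varepsilon\ge0$,*
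$$U_\pi(v)\le c_0\Delta(\pi)+\varepsilon\quad\text{for all }\pi.\tag{11}$$
*Then, with $\rho_k=\varepsilon+1/\gamma+\Lambda\,\mathbb E_\xi O_k$,*
$$\mathbb E_\xi\Delta(\pi^k)\lesssim\rho_k,\qquad\mathbb E_\xi\sup_\pi\frac{U_\pi(\xi)}{\Delta(\pi)+\rho_k}\lesssim\frac1\Lambda.$$

*Proof.* Omit $k$ from $\mathsf b$, $\mathsf z$ and $\mathcal J$. Let $\mathsf y=\psi(\gamma S^*(v))$, so that $\mathbb E^\pi\mathsf y=U_\pi(v)$.

**Step 1: bounds on a fixed trajectory.** Suppose that $\Gamma S^*(u)\le1$ or $\Gamma S^k(u)\le1$. By Proposition 1(d) and (a), $\mathrm{osc}(u_h)\le1$ at every step, and $\Sigma^k_h(x_h)$ and $\Sigma_{\theta^*_h}(x_h)$ are within a factor $e$ of each other. With (10), it follows that on every trajectory
$$\mathsf z\le e\,\psi(\Gamma S^k(u))\lesssim\mathbb E_\xi\mathsf b,\qquad\psi(\gamma S^*(\xi))\le\mathsf z+2e\,\mathsf b.\tag{12}$$
We also claim that
$$\psi(\gamma\mathcal J)\lesssim\mathsf z+\mathsf y,\qquad\psi(\mathcal J)\lesssim\mathsf z+\mathsf y/\Lambda.\tag{13}$$

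For the first claim we may assume $\mathsf z,\mathsf y\le1/11$. Then, at every step,
$$\|v_h-u_h\|^2_{\Sigma^k_h(x_h)}\le2e\,(S^*(u)+S^*(v))\le1/\Gamma.$$
So (7) selects $\hat\theta_h$ along the whole trajectory. Proposition 1(d) and (b) give $\mathcal J\le eS^*(v)$, which proves the claim.

For the second claim we may assume $\mathsf z<1$. The steps at which (7) selects $\theta^k_h$ contribute at most $eS^*(u)\le e\,\mathsf z$ to $\mathcal J$. At any other step,
$$\|v_h\|^2_{\Sigma_{\theta_h^*}(x_h)}\le2/\Gamma+2e/\Gamma\le8/\Gamma,$$
and hence $\mathrm{osc}(v_h)\le3$. These steps contribute at most $e^3\min\{8H/\Gamma,\,S^*(v)\}\le8e^3\,\mathsf y/\Lambda$.

**Step 2: change of measure.** By Lemma 2 and (13), every policy satisfies
$$D_\pi^2\lesssim\mathbb E^\pi\mathsf z+U_\pi(v)/\Lambda,\qquad\mathrm{TV}_\pi\lesssim1/\gamma+\mathbb E^\pi\mathsf z+U_\pi(v).\tag{14}$$
For a fixed policy $\pi$, let $\bar b_\pi=\mathbb E_\xi\tilde{\mathbb E}^\pi\mathsf b$. Then $\tilde{\mathbb E}^\pi\mathsf z\lesssim\bar b_\pi$ by (12). Apply Lemma 2 under $\tilde P^k$, and then apply (8) to $\mathsf y$. This gives
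$$D_\pi^2\lesssim\bar b_\pi+(U_\pi(v)+D_\pi^2)/\Lambda.$$
For large $C_0$, the last term can be absorbed into the left side. Applying (8) to $\mathsf z$ then yields
$$D_\pi^2+\mathbb E^\pi\mathsf z\lesssim\bar b_\pi+U_\pi(v)/\Lambda.\tag{15}$$

**Step 3: optimality of the planner.** By (9) and (8), for every $\xi$ and every $\pi$,
$$\Delta(\pi^k)+(\Lambda-1)\tilde{\mathbb E}^\pi\mathsf b\le\Delta(\pi)+\mathrm{TV}_\pi+\mathrm{TV}_{\pi^k}+2\Lambda\,\mathbb E^{\pi^k}\mathsf b+2\Lambda D^2_{\pi^k}.$$
Use (14) for $\pi^k$, and use (14) and (15) for $\pi$. For an absolute constant $C_1\ge2$, the right side is at most
$$\Delta(\pi)+C_1\big(1/\gamma+\bar b_\pi+U_\pi(v)+U_{\pi^k}(v)+\Lambda O_k\big).$$
Take $c_0=1/(2C_1)$ and apply (11) to both policies:
$$\tfrac12\Delta(\pi^k)+(\Lambda-1)\tilde{\mathbb E}^\pi\mathsf b\le\tfrac32\Delta(\pi)+C_1\big(2\varepsilon+1/\gamma+\bar b_\pi+\Lambda O_k\big).\tag{16}$$
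Now integrate over $\xi$. If $C_0\ge2(C_1+1)$, the term $C_1\bar b_\pi$ is absorbed, and
$$\mathbb E_\xi\Delta(\pi^k)+\Lambda\bar b_\pi\lesssim\Delta(\pi)+\rho_k.$$
The choice $\pi=\pi^*$ proves the first assertion.

Insert this bound on $\bar b_\pi$ into (15) and (16). By (12), (8) and (11), for every $\xi$ and every $\pi$,
$$U_\pi(\xi)\lesssim\mathbb E^\pi\mathsf z+D^2_\pi+\tilde{\mathbb E}^\pi\mathsf b\lesssim\frac{\Delta(\pi)+\rho_k}\Lambda+O_k.$$
Divide by $\Delta(\pi)+\rho_k$, take the supremum over $\pi$, and use $\mathbb E_\xi O_k\le\rho_k/\Lambda$. ∎

### E.2 Gaussian Comparison without Convexity

Fix $\rho>0$ and a positive definite block-diagonal matrix $G=\mathrm{diag}(G_1,\dots,G_H)$. Define
$$N_\pi(z)=\sqrt{\frac{U_\pi(z)}{\Delta(\pi)+\rho}},\qquad N(z)=\sup_\pi N_\pi(z),\qquad\sigma^2=\mathbb E_{\xi\sim\mathcal N(0,G^{-1})}N(\xi)^2.$$
The map $z\mapsto\min\{1,\sqrt{\gamma S^*(z)}\}$ is a truncated seminorm. By Minkowski's inequality, $N_\pi$ and $N$ are therefore even, continuous and subadditive. They also satisfy $N(z)\le N(tz)\le tN(z)$ for $t\ge1$.

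**Lemma 6.** *Let $t\ge1$.*

*(a) If a random vector $z$ satisfies $\mathbb Ez_hz_h^\top\preceq t^2G_h^{-1}$ for all $h$, then $\mathbb EN_\pi(z)^2\le\frac52t^2\sigma^2$ for every $\pi$. In particular, $N(z)\le2t\sigma$ for every fixed $z$ with $\max_h\|z_h\|_{G_h}\le t$.*

*(b) If $z$ is centered Gaussian with covariance at most $t^2G^{-1}$, then $N(z)\lesssim t\sqrt\iota\,\sigma$ with probability at least $1-2e^{-\iota}$.*

*(c) Let $a_i$ be fixed vectors with $\sum_ia_ia_i^\top\preceq t^2G^{-1}$, and let $\epsilon_i$ be independent uniform signs. Then $N(\sum_i\epsilon_ia_i)\lesssim t\sqrt\iota\,\sigma$ with probability at least $1-8e^{-\iota}$.*

*Proof.* (a) On each trajectory, Jensen's inequality and Lemma 10(a) give
$$\mathbb E\psi(\gamma S^*(z))\le t^2\psi(\gamma\,\mathbb ES^*(\xi))\le\tfrac52t^2\,\mathbb E\psi(\gamma S^*(\xi)).$$
Integrate over the trajectory and divide by $\Delta(\pi)+\rho$.

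(b) The set $\{N\le2\sigma\}$ has probability at least $3/4$ under $\mathcal N(0,G^{-1})$. By Lemma 11(a), $\xi$ lies within $G$-distance $\sqrt{2\iota}$ of this set with probability at least $1-e^{-\iota}$. In that case $N(\xi)\lesssim\sqrt\iota\,\sigma$, by (a) and subadditivity.

Choose an independent centered Gaussian vector $z'$ such that $z/t+z'$ and $z/t-z'$ both have law $\mathcal N(0,G^{-1})$. Then
$$N(z)\le N(2z)\le tN(z/t+z')+tN(z/t-z').$$

(c) Let $p$ be the standard normal density. Since $\int\min\{p(y),p(y+1)\}\,dy>1/2$, there is a function $f$ with integral $1/4$ and $0\le f(y)\le\frac12\min\{p(y),p(y+1)\}$.

Define a law on pairs $(g,g')$ as follows. Put mass $f(y)\,dy$ at each of $(y+1,y)$ and $(y,y+1)$, and mass $(p(y)-f(y)-f(y-1))\,dy$ at $(y,y)$. Both marginals are standard normal. The difference $g-g'$ equals $1$, $-1$ and $0$ with probabilities $\frac14$, $\frac14$ and $\frac12$.

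If $\epsilon_i'$ is an independent sign, then $\epsilon_i=\frac{\epsilon_i+\epsilon_i'}2+\frac{\epsilon_i-\epsilon_i'}2$, and each summand has the law of $g-g'$. On an extended probability space, $\epsilon_i$ is thus a sum of four standard normal variables. Carry out this construction independently for each $i$. Then $\sum_i\epsilon_ia_i$ is a sum of four dependent Gaussian vectors, each with covariance $\sum_ia_ia_i^\top$. Apply (b) to each of them. ∎

### E.3 Concentration of the Held-Out Estimate

Fix a stage with $n$ rounds. Let $\mathcal G$ be the $\sigma$-field generated by the earlier stages and by all noise vectors and first episodes of this stage. The objects $\pi^i$, $\theta^i_h$ and $w_{i,h}$ are $\mathcal G$-measurable. Because the initial states are i.i.d., the second episodes are independent given $\mathcal G$, and the $i$th has the law of a trajectory of $\pi^i$.

Put $\bar G_h=\mathbb E[\hat G_h\mid\mathcal G]$ and $\bar G=\mathrm{diag}(\bar G_h)$. Define the $\mathcal G$-measurable event
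$$\mathcal W=\Big\{G_{n+1,h}\preceq2\bar G_h\ \text{ and }\ \sum_i\mathbb E^{\pi^i}m_{i,h}(x_h)\le3\beta^2\ \text{ for all }h\Big\}.$$
Apply Lemma 8 to the first episodes, using $0\preceq w_{i,h}\Sigma^i_h\preceq I$ and $0\le m_{i,h}\le R$. It shows that, with probability at least $1-4dHe^{-\iota}$, the conclusion of Lemma 1 implies $\mathcal W$.

**Lemma 7.** *Let $k\le n$ and $\rho>0$ be $\mathcal G$-measurable, and define $N$ and $\sigma$ with $G=\mathrm{diag}(G_{k,h})_h$. On $\mathcal W$, with conditional probability at least $1-30dHe^{-\iota}$,*
$$N(\hat\theta^+-\theta^*)\lesssim R^2\iota^2\sigma.$$

*Proof.* Condition on $\mathcal G$. For every $i$ we have $G_{i,h}\preceq2\bar G_h$. By (5), at every pair $x$ and for every $y\in\mathbb R^d$,
$$w_{i,h}(x)\,\mathrm{osc}(y)\le\sqrt2\,\alpha\|y\|_{\bar G_h}.\tag{17}$$
Below, all functions in the $i$th summand are evaluated at $\hat x^i_h$. Define
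$$\zeta_{i,h}=w_{i,h}\big(\varphi(\hat x^i_h,\hat s^i_{h+1})-\mu_{\theta^*_h}\big),\qquad Z_h=\bar G_h^{-1}\sum_i\zeta_{i,h},$$
$$e_h=-\lambda\theta^*_h+\sum_iw_{i,h}\big(\mu_{\theta^*_h}-\mu_{\theta^i_h}-\Sigma^i_h(\theta^*_h-\theta^i_h)\big).$$
Equation (6) reads $\hat G_h(\hat\theta_h^+-\theta_h^*)=\bar G_hZ_h+e_h$. Therefore
$$\hat\theta^+_h-\theta^*_h=Z_h+\hat G_h^{-1}\big(e_h+(\bar G_h-\hat G_h)Z_h\big).\tag{18}$$

**Step 1: the main term.** The vectors $\zeta_i=(\zeta_{i,h})_h$ are independent. The blocks of each $\zeta_i$ form a martingale difference sequence in $h$, so they are centered and uncorrelated. By (17), $\|\zeta_i\|^2_{\bar G^{-1}}\le2H\alpha^2\le2$. By Proposition 1(c), (17) and the definition of $\mathcal W$,
$$\sum_i\mathbb E(y^\top\zeta_{i,h})^2\le(2+12\alpha^2\beta^2)\|y\|^2_{\bar G_h}\lesssim R^2\iota\,\|y\|^2_{\bar G_h}.\tag{19}$$

Let $(\zeta_i')$ be an independent copy of $(\zeta_i)$, with corresponding vector $Z'$. Put $a_i=\bar G^{-1}(\zeta_i-\zeta_i')$. Then $Z-Z'$ has the law of $\sum_i\epsilon_ia_i$, where the signs are independent of the $a_i$.

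Apply Lemma 8 to the matrices $\bar G^{1/2}a_ia_i^\top\bar G^{1/2}\preceq8I$. With probability at least $1-2dHe^{-\iota}$, for an absolute constant $C$,
$$\sum_ia_ia_i^\top\preceq CR^2\iota\,\bar G^{-1}\preceq2CR^2\iota\,G^{-1}.$$
By Lemma 6(c), there is $t_1\lesssim R\iota\sigma$ with $\Pr(N(Z-Z')>t_1)\le(2dH+8)e^{-\iota}$.

By (19), Lemma 6(a) and Markov's inequality, there is $t_2\lesssim R\sqrt\iota\,\sigma$ such that $\Pr(N_\pi(Z')\le t_2)\ge1/2$ for every $\pi$. If $N(Z)>t_1+t_2$, then some policy has $N_\pi(Z)>t_1+t_2$. Given $Z$, that policy has $N_\pi(Z-Z')>t_1$ with probability at least $1/2$. Hence
$$\Pr(N(Z)>t_1+t_2)\le2\Pr(N(Z-Z')>t_1)\le20dHe^{-\iota}.$$

**Step 2: the remainder.** Each of the following four bounds holds for all $h$ with probability at least $1-2dHe^{-\iota}$.

1. Lemma 8 gives $\bar G_h\preceq2\hat G_h$.
2. Lemma 8 gives $\sum_im_{i,h}(\hat x^i_h)\lesssim\beta^2$. By Proposition 1(c) and (17), it follows that $\|e_h\|_{\bar G_h^{-1}}\lesssim\sqrt\lambda L+\alpha\beta^2\lesssim R^2\iota$.
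3. Apply the scalar case of Lemma 9 to each coordinate of $\bar G_h^{1/2}Z_h$, using (17) and (19). This gives $\|Z_h\|_{\bar G_h}\lesssim R\iota\sqrt d$.
4. Since $\lambda\ge4$, we have $\mathrm{osc}(y)\le\|y\|_{\bar G_h}$. By (17), the independent matrices $\bar G_h^{-1/2}w_{i,h}\Sigma^i_h\bar G_h^{-1/2}$ lie between $0$ and $\sqrt2\alpha I$. Their means sum to at most $I$. Lemma 9 gives
$$\|\bar G_h^{-1/2}(\hat G_h-\bar G_h)\bar G_h^{-1/2}\|\lesssim\sqrt{\alpha\iota}+\alpha\iota\lesssim\iota/\sqrt d.$$

Together these bound the $\bar G_h$-norm of the last term in (18) by $O(R^2\iota^2)$, for every $h$. The same bound holds for its $G_{k,h}$-norm, because $G_{k,h}\preceq2\bar G_h$. Lemma 6(a), Step 1 and subadditivity complete the proof. ∎

### E.4 Regret Bound of `SJRL-MNL`

*Proof of Theorem 3.* The regret of each episode is nonnegative, so we may let the last stage run to its end. Every stage has $n=2^j\le K$ rounds, and there are at most $2K$ rounds in total.

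**Exploration cost of a stage.** By Proposition 1(b) and Lemma 1,
$$\sum_k\mathsf z^k(\tau^k)\le\Gamma R\sum_{k,h}m_{k,h}(x^k_h)\le\Gamma H\beta^2\le\gamma H.$$
The quantity $\mathbb E_\xi O_k$ is the conditional mean of $(\mathsf b^k+\mathsf z^k)(\tau^k)$. Lemmas 4 and 8 therefore give, for an absolute constant $C\ge1$,
$$\frac n\gamma+\Lambda\sum_k\mathbb E_\xi O_k\le W:=\frac K\gamma+C\Lambda\big(\gamma d_0\iota+\kappa^{-1}d^2H\big)dH\iota.$$

**Induction over stages.** We show that (11) holds in stage $j$ with $\varepsilon=W/2^j$. For $j=0$ this is immediate, since $U_\pi\le1\le W$.

Suppose that it holds in stage $j$. Then $\sum_k\rho_k\le2W$. Let $k$ be a round that minimizes $\rho_k$. This choice is $\mathcal G$-measurable, and $\rho_k\le2W/2^j$. With $\rho=\rho_k$, Lemma 5 gives $\sigma^2\lesssim1/\Lambda$. Lemma 7 then gives
$$N(\hat\theta^+-\theta^*)^2\lesssim R^4\iota^4/\Lambda=1/C_\Lambda.$$
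For large $C_\Lambda$, the left side is thus at most $c_0$. Since $c_0\le1/4$, every policy satisfies
$$U_\pi(\hat\theta^+-\theta^*)\le c_0\Delta(\pi)+\rho_k/4\le c_0\Delta(\pi)+W/2^{j+1}.$$
This is (11) for stage $j+1$.

**Regret.** The regret of round $k$, divided by $H$, lies in $[0,2]$. By Lemma 5, its conditional mean is $2\,\mathbb E_\xi\Delta(\pi^k)\lesssim\rho_k$. By Lemma 8, each stage has regret $O(H(W+\iota))$. There are $O(\iota)$ stages. Substituting the parameters gives
$$\mathrm{Regret}(K)\lesssim\iota HW\lesssim R^4\iota^7H\sqrt{dd_0T}+R^{10}\iota^{12}\kappa^{-1}d^3H^3.$$

**Failure probability.** In each stage we used Lemma 1, Lemma 4, the event $\mathcal W$, Lemma 7, and two further scalar applications of Lemma 8. Their failure probabilities sum to at most $(39dH+nH)e^{-\iota}$. The total over all stages is at most $41dHKe^{-\iota}\le\delta$. ∎

## Appendix F Auxiliary Lemmas

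**Lemma 8 (Adapted sums).** *Let $X_1,\dots,X_n$ be adapted $p\times p$ matrices with $0\preceq X_i\preceq bI$ and conditional means $\bar X_i$. With probability at least $1-2pe^{-\iota}$,*
$$\sum_iX_i\preceq2\sum_i\bar X_i+b\iota I\qquad\text{and}\qquad\sum_i\bar X_i\preceq2\sum_iX_i+2b\iota I.$$

*Proof.* Rescale so that $b=1$. For bounded adapted symmetric matrices $Y_i$, Tropp [22, Section 2] shows that
$$\mathbb E\,\mathrm{tr}\exp\sum_i\big(Y_i-\log\mathbb E_{i-1}e^{Y_i}\big)\le p.$$
Take $Y_i=X_i$ and then $Y_i=-X_i$. Convexity of the exponential gives
$$\log\mathbb E_{i-1}e^{X_i}\preceq(e-1)\bar X_i,\qquad\log\mathbb E_{i-1}e^{-X_i}\preceq-(1-e^{-1})\bar X_i.$$
Conclude by monotonicity of the trace exponential and Markov's inequality. ∎

**Lemma 9 (Matrix Bernstein inequality [23, Theorem 1.4]).** *Let $X_i$ be independent centered symmetric $p\times p$ matrices with $\|X_i\|\le b$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then $\|\sum_iX_i\|\lesssim\sqrt{v\iota}+b\iota$ with probability at least $1-2pe^{-\iota}$.*

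**Lemma 10 (Gaussian quadratic forms).** *Let $q=\sum_ia_ig_i^2$, where $a_i\ge0$ and the $g_i$ are independent standard normal variables.*

*(a) $\mathbb E[1-e^{-q}]\ge\frac25\psi(\mathbb Eq)$.*

*(b) For $t\ge0$, the average of $M$ independent copies of $q$ exceeds $(2+4t/M)\,\mathbb Eq$ with probability at most $e^{-t}$.*

*Proof.* (a) We have $\mathbb Ee^{-q}=\prod_i(1+2a_i)^{-1/2}\le(1+2\mathbb Eq)^{-1/2}$. The function $1-(1+2t)^{-1/2}$ is increasing and concave, vanishes at $0$, and exceeds $2/5$ at $1$.

(b) Normalize so that $\mathbb Eq=1$. By convexity, $\mathbb Ee^{q/4}\le\mathbb Ee^{g_1^2/4}=\sqrt2$. Apply the Chernoff bound. ∎

**Lemma 11 (Gaussian and log-concave concentration [17, 7]).**

*(a) If a closed set has standard Gaussian measure at least $1/2$, then its closed $t$-neighborhood has measure at least $1-e^{-t^2/2}$.*

*(b) Let $\theta$ have density proportional to $\exp(-\|\theta\|_2^2/(2\varsigma^2)-F(\theta))$, where $F$ is convex and may take the value $+\infty$. Then $\mathrm{Cov}(\theta)\preceq\varsigma^2I$. Moreover, every $1$-Lipschitz function $f$ satisfies $\Pr(f(\theta)>\mathbb Ef(\theta)+\varsigma t)\le e^{-t^2/2}$ for $t\ge0$.*

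## Appendix G Limitations

Our optimality claims concern the leading term, up to logarithms and powers of $L$, which we have not optimized. The additive term in Theorem 3 is larger than that of [8] by a factor $dH$. Both algorithms take $K$ and $\kappa$ as inputs, whereas `ORRL-MNL` does not need $\kappa$. The constant $\kappa$ depends only on the known features and on $L$.

The bounds do not adapt to variance, so the bound of [4] can be smaller on instances with low variance. Theorem 2 applies only to the access model of Definition 1, which does not let the learner probe the features of earlier episodes again. Finally, as in [8], we assume realizability and exact dynamic programming over the reachable states.
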